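# The price of information in repeated games of chance: Wyner's common information in the weak-signal Gaussian limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In each of $M$ rounds, $N$ players pay one unit to bet on a stochastic process. The winners split the pot, and fees are refunded if nobody wins. One player holds private data. Her bets are seen after each round, so using the data gives them away. We find the minimax price of the data when her rivals bet independently from a common distribution, which they may adapt freely. We work in a weak-signal limit, where the data shift each round's probabilities only slightly, through finitely many asymptotically Gaussian statistics. As $N\to\infty$, the price converges to Wyner's common information of the limiting Gaussian pair formed by the data and the future outcomes, at one entry fee per nat. For a $K$-sided die with a Dirichlet prior worth $n$ public throws and a private record of $R$ throws, with $n,R,M$ large and comparable, the price is
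$$(K-1)\operatorname{artanh}\sqrt{\frac{RM}{(n+R)(n+M)}}.$$
For a coin and fixed $N\ge3$, this is multiplied by an explicit factor that is zero below a critical number of players and positive above it.

## I. Introduction

The best-known exchange rate between information and money is due to Kelly [3]. A gambler who reinvests her capital at fixed odds raises its growth rate by the Shannon mutual information between her tips and the results. That conclusion depends on the odds ignoring what she does. In a betting pool the odds are made by rivals, who can watch her and imitate her.

Gamberi, Annibale and Vivo [1] proposed such a pool as a model for pricing data. Players stake equal fees on a coin, and one of them owns a record of earlier tosses. The authors computed bid and ask prices for one round and found a transition in the number of players. Their uninformed players bet at random, and nobody learns during the game. Among the open directions they list are learning across rounds, more than two outcomes, and Markovian outcomes.

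Learning changes the problem in two ways. Every new outcome makes the private record less exclusive, and every bet based on the record discloses part of it. The holder must therefore decide how fast to spend her data before they become obsolete.

We solve this problem when the data are weakly informative about each round and act through finitely many asymptotically Gaussian statistics. The rivals bet independently from a common distribution, chosen to minimize their joint loss. In a large pool the price is Wyner's *common information* [4], the least amount of information that makes the data and the future conditionally independent. It exceeds Shannon's mutual information, and the ratio can be arbitrarily large.

The result covers dice and Markov chains with unknown parameters and a long public record. We give asymptotically optimal strategies for both sides. For a coin we also solve the game at fixed $N\ge3$, except at the critical point of a transition in $N$.

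Section II reviews earlier work, and Section III defines the game. Section IV states the results. Section V computes the baseline without private data, and Section VI proves matching upper and lower bounds on the price. Section VII concludes. The Appendices contain the remaining calculations.

## II. Related works

The closest model is that of Casaburi, Piccioli and Vivo [2], who give the game of [1] a game-theoretic treatment. We follow them in using a public record, a refund when nobody wins, and a common mixed strategy for the uninformed players. Those players are unaware in [2] that anyone holds private data. Ours know it and draw inferences from the holder's bets. We claim no novelty for the one-round equilibrium of Section V.

Our game is a repeated zero-sum game with incomplete information [5]. When such a game is fair without private information, its value is typically bounded or of order $\sqrt M$; see De Meyer and Moussa Saley [6] and Sandomirskiy [7]. Neyman [8] bounds the gain from gradual disclosure by means of entropy. In these works the uninformed side learns only from actions. Gensbittel [9] adds exogenous signals and studies the limiting payoff per round, which is zero in our game.

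Gradual disclosure is also the subject of Kyle's model [10]. Foster and Viswanathan [12] added public signals to it. Huddart, Hughes and Levine [13] showed that an insider whose trades are disclosed supplies her own noise, as our holder does.

Wyner's quantity has appeared in repeated games as a constraint on the communication rate of a team [14]. We have not found it earlier as the monetary value of information.

Our proofs borrow three ideas. Bounding an insider's profit by a potential that does not depend on her path comes from Kyle [10] and Back [11]. Our public estimate is a Kalman filter. Its projection step comes from the online Newton method [17].

## III. Repeated games of chance with observed bets

### A. Betting against a crowd

The outcomes $\sigma=(\sigma_0,\dots,\sigma_{M-1})$ take values in a set of $K\ge2$ symbols. Before play, one of the $N\ge3$ players, the *holder*, observes data $D$. Everyone knows the joint law of $(D,\sigma)$, and bets do not affect outcomes. The holder's forecast is
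$$p_t(a)=\mathbb P(\sigma_t=a\mid D,\sigma_{<t}).$$

In round $t$ all players pay one unit and simultaneously name a symbol. Those who name $\sigma_t$ share the pot equally. If there are none, the fees are returned. All bets are then revealed.

The holder's bet $a_t$ may depend on $D$, the past, and private randomness. The other $N-1$ players form the *crowd*. They draw their bets independently from a common probability vector $x_t$, which may depend on all earlier outcomes and bets.

Suppose the crowd uses $x$ and the outcome is $a'$. If the holder named $a'$, she receives $[1-(1-x(a'))^N]/x(a')$ on average. Otherwise she is refunded with probability $(1-x(a'))^{N-1}$. Her mean net gain from the bet $a$ is therefore
$$\big(\mathbf 1_{a=a'}-x(a')\big)A(x(a')),\qquad A(y)=\frac{1-(1-y)^{N-1}}{y}=\sum_{j=0}^{N-2}(1-y)^j. \tag{1}$$
If her bet and the outcome are independent, with laws $q$ and $p$, she gains
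$$u(q,p,x)=\sum_a\big(q(a)-x(a)\big)\,p(a)\,A(x(a)). \tag{2}$$

### B. Fair price of information

Let $\Delta W$ be the holder's total net gain, which is also the crowd's total loss. Define
$$\Psi^-=\sup_{\text{holder}}\ \inf_{\text{crowd}}\mathbb E[\Delta W],\qquad \Psi^+=\inf_{\text{crowd}}\ \sup_{\text{holder}}\mathbb E[\Delta W].$$
Then $\Psi^-\le\Psi^+$, and both vanish if there are no private data (Lemma 5).

A player who buys $D$, unseen, for less than $\Psi^-$ can secure an expected profit whatever the crowd does. If she pays more than $\Psi^+$, the crowd can force an expected loss. When the two agree, their common value is the *fair price*.

### C. The weak-signal limit

We consider a sequence of games indexed by $n\to\infty$, with $K$, a dimension $d$ and a constant $c>0$ fixed. Let $Z=Z(D)\in\mathbb R^d$. Let the probability vector $\pi_t$ and the vectors $f_t(a)\in\mathbb R^d$ be functions of $\sigma_{<t}$, with $\sum_a\pi_t(a)f_t(a)=0$. Define the remainder $e_t$ and the information matrix $F_t$ by
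$$p_t(a)=\pi_t(a)\big[1+f_t(a)\cdot Z+e_t(a)\big],\qquad F_t=\sum_a\pi_t(a)f_t(a)f_t(a)^{\top}. \tag{3}$$
Write $\varepsilon_t=\max_a|f_t(a)|$ and $|e_t|=\max_a|e_t(a)|$. We make four assumptions.

- **(W1)** Surely, $\pi_t(a)\ge c$, $|Z|\le b$ and $\varepsilon_t\le\varepsilon$, where $b\to\infty$ and $b\varepsilon\to0$.
- **(W2)** $\mathbb E\sum_t|e_t|\to0$.
- **(W3)** For a fixed matrix $J$, $\sum_tF_t\to J$ in probability, and $\sum_tF_t\preceq J+o(1)\,\mathrm{Id}$ surely.
- **(W4)** The variables $|Z|^2$ are uniformly integrable. The projection of $Z$ on the range of $J$ converges in law to a standard Gaussian.

These are a form of local asymptotic normality. By (W1), $e_t$ is bounded, so events of probability $o(1/M)$ can be absorbed into it. Also $\sum_t\varepsilon_t^2\le c^{-1}\sum_t\operatorname{tr}F_t=O(1)$.

Throughout, $o(\cdot)$ and $O(\cdot)$ denote deterministic bounds, uniform in rounds, histories and strategies. Logarithms are natural.

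## IV. Summary of results

Wyner's common information is
$$\mathcal C(D;\sigma)=\inf\{I(V;D,\sigma):\ D\text{ and }\sigma\text{ are independent given }V\}.$$
For jointly Gaussian vectors with canonical correlations $\rho_i$, it equals $\sum_i\frac12\log\frac{1+\rho_i}{1-\rho_i}=\sum_i\operatorname{artanh}\rho_i$ [15, 16].

The Gaussian counterpart of the pair $(Z,\sum_tf_t(\sigma_t))$ is $(Z_*,JZ_*+J^{1/2}\xi)$, where $Z_*$ and $\xi$ are independent standard Gaussians on the range of $J$. If $J_i$ are the eigenvalues of $J$, the common information of this pair is
$$\Gamma(J)=\sum_i\operatorname{artanh}\rho_i,\qquad \rho_i=\sqrt{\frac{J_i}{1+J_i}}.$$

**Theorem 1 (large pool).** *Assume (W1)–(W4), and let $N\to\infty$ at any rate. Then $\Psi^-$ and $\Psi^+$ both converge to $\Gamma(J)$.*

**Theorem 2 (fixed pool).** *Assume (W1)–(W4), with $K=2$ and $N\ge3$ fixed. Suppose $\pi_t(\mathrm{Head})=\pi+o(1)$ with $0<\pi<1$, and put $N^\star=1/\min(\pi,1-\pi)$.*

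*(a) If $N<N^\star$, then $\Psi^\pm\to0$.*

*(b) If $N>N^\star$, then $\Psi^\pm\to\kappa_N\Gamma(J)$. Here*
$$\kappa_N=\sqrt{\big(1-y^{N-1}\big)\big(1-(1-y)^{N-1}\big)},$$
*and $y\in(0,1)$ is the unique solution of $\pi A(y)=(1-\pi)A(1-y)$.*

The next theorem applies these results to records of past outcomes.

**Theorem 3 (raw data).** *Let $R/n$ and $M/n$ have positive finite limits, and put*
$$\rho=\lim\sqrt{\frac{RM}{(n+R)(n+M)}}.$$

*(a) Let the bias $\theta$ of a $K$-sided die have the Dirichlet law with parameter $n\pi$, where $\pi$ converges to a positive probability vector. Given $\theta$, let $D$ and $\sigma$ consist of $R$ and $M$ independent throws. Then (W1)–(W4) hold, and if $N\to\infty$,*
$$\lim\Psi^\pm=\lim\mathcal C(D;\sigma)=(K-1)\operatorname{artanh}\rho. \tag{4}$$
*For $K=2$ and fixed $N\ge 3$, Theorem 2 applies with $\Gamma(J)=\operatorname{artanh}\rho$.*

*(b) Let $T$ be a $K\times K$ stochastic matrix with positive entries and stationary law $\nu$. Let the rows $\theta_i$ of a transition matrix be independent Dirichlet vectors with parameters $n\nu_iT_{i\cdot}$. Given $\theta$, let $D$ and $\sigma$ be independent runs of $R$ and $M$ transitions from a fixed state. If $N\to\infty$, then $\Psi^\pm\to K(K-1)\operatorname{artanh}\rho$.*

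The last result explains why common information enters. It needs neither Gaussianity nor finite dimension.

**Proposition 4.** *Let $N\to\infty$. Suppose that $D$ and $\sigma$ are independent given $V$, and that $\mathbb P(\sigma_t=a\mid V,\sigma_{<t})=\pi_t(a)(1+o(1))$ for some $\pi_t\ge c$ depending only on $\sigma_{<t}$. Then $\Psi^-\le(1+o(1))\,I(V;D,\sigma)$.*

We note three consequences.

**Shannon's information does not determine the price.** The mutual information of the Gaussian pair is $I=-\frac12\sum_i\log(1-\rho_i^2)$, so
$$\Gamma=I+\sum_i\log(1+\rho_i).$$
For a coin with $n=R=M$ in a large pool, the price is $0.549$ fees, while $I=0.144$. Spreading a fixed $I$ evenly over $d$ modes gives $\Gamma\sim\sqrt{2dI}$ as $d\to\infty$.

**A sale to the crowd has a single price.** Write $\Psi(n,R,M)$ for the right side of (4). Suppose the holder commits to disclosing her first $r$ throws before play, with $\lim r/R\in(0,1)$. In a large pool her expected loss, which is the crowd's expected gain, converges to
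$$\Psi(n,R,M)-\Psi(n+r,R-r,M).$$
To see this, apply Theorem 3(a) conditionally on the disclosed throws. The new prior mean is within $n^{-0.4}$ of $\pi$ except with probability $o(1/M)$. The exceptional case contributes nothing in the limit, since $0\le\Psi^\pm\le KM$ always.

**Data are worthless in a pool that is too small.** Below $N^\star$ the whole crowd can back the favourite, and the pot is too small to reward dissent. At fixed $N$, expanding the equation for $y$ gives $\kappa_N\sim\sqrt{2(N\pi-1)}$ as $\pi\downarrow1/N$. The price therefore sets in with exponent $1/2$. For $\pi=1/2$, $\kappa_N=1-2^{1-N}$.

## V. Calculation of baselines

Put $\kappa=1$ in the setting of Theorem 1, and $\kappa=\kappa_N$ in that of Theorem 2(b).

**Lemma 5.** *(i) For every $p$ there is $x^*$ such that $u(q,p,x^*)\le0\le u(x^*,p,x)$ for all $q$ and $x$.*

*(ii) In either of these two settings, let $P=\pi_t+o(1)$ be a probability vector. There are a probability vector $x_P$ and a number $\lambda_P\le1$, both bounded away from zero, such that*
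$$P(a)A(x_P(a))=\lambda_P\quad\text{for all }a.$$
*Moreover $x_P=x_{\pi_t}+o(1)$ and $\lambda_P=\lambda_{\pi_t}+o(1)$. For every real function $\varphi$,*
$$\lambda_P^2\operatorname{Var}_{x_P}\varphi=(\kappa^2+o(1))\operatorname{Var}_P\varphi. \tag{5}$$

*Proof.* (i) Let $x^*$ maximize $\sum_ap(a)\int_0^{x(a)}A$ on the simplex. Then $p(a)A(x^*(a))\le\lambda$ for some $\lambda$, with equality where $x^*(a)>0$. This gives $u(q,p,x^*)\le0$. Since $A$ is decreasing,
$$u(x^*,p,x)\ge\sum_a\big(x^*(a)-x(a)\big)p(a)A(x^*(a))\ge0.$$

(ii) Take $x_P$ and $\lambda_P$ from (i) with $p=P$. Then
$$c/2\le\lambda_P=\sum_aP(a)\big[1-(1-x_P(a))^{N-1}\big]\le1.$$
In particular $A(x_P(a))\le2/c$.

If $N\to\infty$, then $A(c/4)\to4/c$, so $x_P(a)>c/4$ eventually. Hence $\lambda_P=1+o(1)$ and $x_P=P+o(1)$, and all the claims follow.

For a coin and fixed $N$, the equation reads
$$P(\mathrm{Head})=\frac{A(1-y)}{A(y)+A(1-y)},\qquad y=x_P(\mathrm{Head}).$$
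The right side increases continuously and strictly from $1/N$ to $1-1/N$. So for $N>N^\star$ the solution is interior, unique and continuous in $P$. Finally,
$$\frac{\lambda_P^2\,y(1-y)}{P(\mathrm{Head})P(\mathrm{Tail})}=yA(y)\,(1-y)A(1-y)=\kappa_N^2+o(1),$$
which is (5). ∎

The holder can ignore her data and apply (i) to the public forecast. Thus $\Psi^-\ge0$.

*Proof of Theorem 2(a).* Say Tail is the rarer side, and let the whole crowd bet Head. By (2), the holder gains $q(\mathrm{Tail})\,(Np_t(\mathrm{Tail})-1)$. For large $n$ this is at most $N|e_t|$. Now use (W2). ∎

We say that the crowd *quotes* $P$ when it bets according to $x_P$. The bet $a$ then earns
$$\lambda_P\Big[\frac{p_t(a)}{P(a)}-\sum_{a'}x_P(a')\frac{p_t(a')}{P(a')}\Big]. \tag{6}$$
The coefficient of $Z$ in (6) is $\kappa\,g_P(a)$, where
$$g_P=\frac{\lambda_P}{\kappa}\big(\varphi_P-\mathbb E_{x_P}\varphi_P\big),\qquad \varphi_P=\frac{\pi_tf_t}{P}.$$
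Since $\mathbb E_P\varphi_P=0$, Lemma 5 gives
$$|g_P|=O(\varepsilon_t),\qquad g_P=g_{\pi_t}+o(\varepsilon_t),\qquad \mathbb E_{x_P}g_P=0,\qquad \mathbb E_{x_P}\,g_Pg_P^\top=F_t+o(\varepsilon_t^2). \tag{7}$$

## VI. Expected wealth change of the data holder

This section proves Theorems 1 and 2(b) together. We write $\mathbb E_t$ for expectation given $D$ and everything that happened before round $t$.

### A. A public estimate and its potential

Fix $\eta\in(0,1)$. Constants may depend on $\eta$ unless we say otherwise. Define
$$G_t=J+\eta\,\mathrm{Id}-\sum_{s<t}F_s,\qquad L=(G_0+G_0^2)^{1/2},$$
$$H_t=L^{-1/2}G_tL^{-1/2},\qquad Q_t=L-G_tL^{-1}G_t=L^{1/2}(\mathrm{Id}-H_t^2)L^{1/2}.$$
Up to $\eta$, the matrix $G_t$ is the information that the remaining outcomes will carry.

By (W3), $\frac\eta2\mathrm{Id}\preceq G_t\preceq G_0$ for large $n$. Hence $\|H_t\|\le\|H_0\|<1$, and $G_t^{-1}$ and $Q_t^{-1}$ are bounded. At time zero,
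$$Q_0=H_0=\big(G_0(\mathrm{Id}+G_0)^{-1}\big)^{1/2},\qquad \lim_{\eta\to0}\operatorname{tr}\operatorname{artanh}H_0=\Gamma(J). \tag{8}$$

Both strategies use a public estimate $m_t$ of $Z$, with $m_0=0$. Given a function $g=O(\varepsilon_t)$ fixed before round $t$, the update is
$$m_{t+1}=m_t+Q_t^{-1}v_t,\qquad v_t=g(a_t)+G_tL^{-1}\big(f_t(\sigma_t)-F_tm_t\big). \tag{9}$$
Put
$$\delta_t=Z-m_t,\qquad \Phi_t=\tfrac12\delta_t^\top Q_t\delta_t,\qquad \Theta_t=\operatorname{tr}\big(\operatorname{artanh}H_t-\tfrac12H_t\big).$$
Both $\Phi_t$ and $\Theta_t$ are nonnegative.

**Lemma 6.** *If $|m_t|\le2b$, then for every bet $a$,*
$$\mathbb E_t[\Phi_{t+1}-\Phi_t\mid a_t=a]=-g(a)\cdot\delta_t+\tfrac12\big[g(a)^\top Q_t^{-1}g(a)-\operatorname{tr}(Q_t^{-1}F_t)\big]+\Theta_t-\Theta_{t+1},$$
*up to an error $o(\varepsilon_t^2)+O\big(\varepsilon_t(1+|\delta_t|)|e_t|\big)$.*

*Proof.* Drop the index $t$ on vectors and matrices. We have $|\delta|\le3b$ and $|v|=O(\varepsilon_t)$. Also
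$$Q_{t+1}-Q=FL^{-1}G+GL^{-1}F-FL^{-1}F.$$
Since $b\varepsilon\to0$,
$$\Phi_{t+1}-\Phi_t=-\delta\cdot v+\tfrac12v^\top Q^{-1}v+\delta^\top GL^{-1}F\delta+o(\varepsilon_t^2).$$

Under $\mathbb E_t$ the outcome is independent of the bet. By (3), the vector $f(\sigma_t)-Fm$ has mean $F\delta+O(\varepsilon_t|e_t|)$ and second moment $F+o(\varepsilon_t^2)+O(\varepsilon_t^2|e_t|)$. The term $\delta^\top GL^{-1}F\delta$ therefore cancels on averaging. Up to the stated error, what remains is
$$-g(a)\cdot\delta+\tfrac12g(a)^\top Q^{-1}g(a)+\tfrac12\operatorname{tr}\big(Q^{-1}GL^{-1}FL^{-1}G\big).$$

Put $\Delta=L^{-1/2}FL^{-1/2}=H_t-H_{t+1}$. Then
$$\tfrac12\operatorname{tr}\big[Q^{-1}(F+GL^{-1}FL^{-1}G)\big]=\operatorname{tr}\big[\tfrac12(\mathrm{Id}+H^2)(\mathrm{Id}-H^2)^{-1}\Delta\big].$$
The derivative of $\operatorname{artanh}h-h/2$ is $(1+h^2)/(2(1-h^2))$. So the right side equals $\Theta_t-\Theta_{t+1}+O(\varepsilon_t^4)$. Because of the trace, this does not require $H$ and $\Delta$ to commute. ∎

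### B. What the crowd can enforce

The crowd quotes its estimate of $p_t$, corrected by a small charge on bets that would move the estimate a long way. Set
$$s_t(a)=\frac{\kappa}{2\lambda_{\pi_t}}\,g_{\pi_t}(a)^\top Q_t^{-1}g_{\pi_t}(a),\qquad P_t(a)=\frac{\pi_t(a)\,[1+f_t(a)\cdot m_t]}{\gamma_t\,[1-s_t(a)]},$$
where $\gamma_t=1+O(\varepsilon_t^2)$ normalizes $P_t$.

The crowd quotes $P_t$ and updates by (9) with $g=g_{P_t}$. It then projects $m_{t+1}$ on the ball $\{|m|\le b\}$, in the norm defined by $Q_{t+1}$. The ball is convex and contains $Z$, so the projection does not increase $\Phi_{t+1}$. It also keeps $P_t=\pi_t+o(1)$ in every round.

By (3),
$$p_t/P_t=\gamma_t(1-s_t)+\varphi_{P_t}\cdot\delta_t+O(|e_t|).$$
By (6) and (7), the bet $a$ therefore earns
$$\kappa\,g(a)\cdot\delta_t-\tfrac\kappa2\big[g(a)^\top Q_t^{-1}g(a)-\operatorname{tr}(Q_t^{-1}F_t)\big]+o(\varepsilon_t^2)+O(|e_t|).$$
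Add $\kappa$ times the identity of Lemma 6. The terms that depend on $a$ cancel. Whatever the holder does,
$$\mathbb E_t\big[\text{gain in round }t+\kappa(\Phi_{t+1}-\Phi_t)\big]\le\kappa(\Theta_t-\Theta_{t+1})+o(\varepsilon_t^2)+O(|e_t|).$$
Summing over $t$ and using (W2), we get
$$\Psi^+\le\kappa\big(\tfrac12\mathbb E[Z^\top H_0Z]+\Theta_0\big)+o(1).$$

The matrix $H_0$ commutes with $J$ and is at most $\sqrt\eta$ on its kernel. By (W4),
$$\mathbb E[Z^\top H_0Z]\le\operatorname{tr}H_0+\sqrt\eta\,\sup_n\mathbb E|Z|^2+o(1).$$
Let $n\to\infty$ and then $\eta\to0$. By (8),
$$\limsup\Psi^+\le\kappa\,\Gamma(J). \tag{10}$$

### C. What the holder can secure

The holder will bet in such a way that (9) is almost the Bayesian estimate of $Z$. The main task is to show that no other use of the record helps the crowd.

**Step 1: reduction.** If $J=0$, the bound $\Psi^-\ge0$ suffices. Otherwise project $Z$ and $f_t$ on the range of $J$, and move the rest of $f_t\cdot Z$ into $e_t$. By (W1) and (W3), the squares of the added terms sum to at most $o(1)|Z|^2$.

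We may thus assume that $J$ is positive definite, at the cost of replacing (W2) by
$$\mathbb E\sum_t|e_t|^2\to0. \tag{11}$$
We still call the dimension $d$. Lemma 6 did not use (W2).

**Step 2: the strategy.** Put
$$P_t=\pi_t(1+f_t\cdot m_t),\qquad \hat x_t=x_{P_t},\qquad g_t=g_{P_t}.$$
Update $m_t$ by (9) with $g=g_t$, without projection. Let $\tau$ be the first $t$ with $|m_t|>2b$, or $M$ if there is none.

For $t<\tau$ the holder draws her bet from
$$q_t(a)=\hat x_t(a)\big[1+g_t(a)^\top G_t^{-1}L\,\delta_t\big]. \tag{12}$$
By (7) and $b\varepsilon\to0$, this is a probability vector equal to $\hat x_t(1+o(1))$.

Let $\mathcal R_t=(a_s,\sigma_s)_{s<t}$ be the public record. From time $\tau$ on, she applies Lemma 5(i) to the law of $\sigma_t$ given $\mathcal R_t$. Those rounds have nonnegative expected gain. Her strategy ignores the crowd's bets, so the law of $(D,\mathcal R_M)$ does not depend on the crowd's strategy.

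**Step 3: the estimation error.** Define
$$\Lambda_t=LG_t^{-1}Q_t=LG_t^{-1}L-G_t,\qquad B_t=F_t+LG_t^{-1}F_tG_t^{-1}L.$$
The matrices $\Lambda_t$ are bounded and increasing. They satisfy $\Lambda_0=\mathrm{Id}$ and $\Lambda_{t+1}-\Lambda_t=B_t+O(\varepsilon_t^4)$.

The update (9) becomes
$$\delta_{t+1}=\delta_t-\Lambda_t^{-1}w_t,\qquad w_t=LG_t^{-1}g_t(a_t)+f_t(\sigma_t)-F_tm_t.$$
For $t<\tau$, equations (3), (7) and (12) give $|w_t|=O(\varepsilon_t)$ and
$$\begin{aligned}\mathbb E_tw_t&=B_t\delta_t+o(\varepsilon_t^2)|\delta_t|+O(\varepsilon_t|e_t|),\\ \mathbb E_tw_tw_t^\top&=B_t+o(\varepsilon_t^2)+O(\varepsilon_t^2|e_t|).\end{aligned}\tag{13}$$

Let $\mathcal M^*$ be the maximal norm, up to time $\tau$, of the martingale with increments $\Lambda_t^{-1}(w_t-\mathbb E_tw_t)$. Its quadratic variation is surely $O(1)$, so $\mathbb E(\mathcal M^*)^4=O(1)$ by Burkholder's inequality. Since $\sum_t\varepsilon_t^2=O(1)$, the discrete Gronwall inequality and Cauchy–Schwarz give
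$$\delta^*:=\max_{t\le\tau}|\delta_t|\le C\Big(|Z|+\mathcal M^*+\big(\textstyle\sum_t|e_t|^2\big)^{1/2}\Big).$$
By (W4) and (11), the variables $(\delta^*)^2$ are uniformly integrable. This has two consequences.

First, $\mathbb P(\tau<M)\le\mathbb P(\delta^*>b)\to0$. Hence, in probability,
$$G_\tau\to\eta\,\mathrm{Id},\qquad \Lambda_\tau\to\Lambda_*:=L^2/\eta-\eta\,\mathrm{Id}.$$

Second, call a term *negligible* if its absolute value is at most
$$o(\varepsilon_t^2)(1+|\delta_t|^2)+O\big(\varepsilon_t(1+|\delta_t|)|e_t|+|e_t|^2\big).$$
By Cauchy–Schwarz and (11), a sum of negligible terms over $t<\tau$ tends to zero in $L^1$.

Now put $\Omega_t=\delta_t^\top\Lambda_t\delta_t$. By (13), up to negligible terms,
$$\mathbb E_t[\Omega_{t+1}-\Omega_t]=-\delta_t^\top B_t\delta_t+\operatorname{tr}(\Lambda_t^{-1}B_t).$$
The trace equals $\log\det\Lambda_{t+1}-\log\det\Lambda_t+O(\varepsilon_t^4)$. Also $\mathbb E\Omega_0=\mathbb E|Z|^2\to d$. Therefore
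$$\mathbb E\sum_{t<\tau}\delta_t^\top B_t\delta_t=d+\log\det\Lambda_*-\mathbb E\Omega_\tau+o(1). \tag{14}$$

**Step 4: the public estimate is almost Bayesian.** Consider three laws for the pair $(a_t,\sigma_t)$:

- $\mu_t=q_t\otimes p_t$, its law given $D$ and $\mathcal R_t$;
- $\bar\mu_t$, its law given $\mathcal R_t$ alone;
- $\hat\mu_t=\hat x_t\otimes P_t$, the law suggested by the estimate $m_t$.

We claim that
$$\mathcal D:=\mathbb E\sum_{t<\tau}\mathrm{KL}(\bar\mu_t\|\hat\mu_t)\longrightarrow0. \tag{15}$$

By the chain rule,
$$I(D;\mathcal R_\tau)+\mathcal D=\mathbb E\sum_{t<\tau}\mathrm{KL}(\mu_t\|\hat\mu_t).$$
Apply $(1+s)\log(1+s)-s\le\frac12s^2+|s|^3$, valid for $s\ge-1$, to $q_t/\hat x_t-1$ and to $p_t/P_t-1$. With (7), this bounds $\mathrm{KL}(\mu_t\|\hat\mu_t)$ by $\frac12\delta_t^\top B_t\delta_t$ plus a negligible term. So (14) gives
$$I(D;\mathcal R_\tau)+\mathcal D\le\tfrac12\big(d+\log\det\Lambda_*-\mathbb E\Omega_\tau\big)+o(1). \tag{16}$$

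We show that the first term on the left already attains this bound. By data processing, $I(D;\mathcal R_\tau)\ge I(Z;m_\tau)$. Every subsequence has a further subsequence along which $\mathbb E\Omega_\tau$ converges and $(Z,m_\tau)$ converges in law to some $(Z_*,m_*)$. Here $Z_*$ is standard Gaussian.

Relative entropy is jointly lower semicontinuous under weak convergence [18]. Hence $\liminf I(Z;m_\tau)\ge I(Z_*;m_*)$. Comparing the law of $Z_*$ given $m_*$ with the Gaussian law of mean $m_*$ and covariance $\Lambda_*^{-1}$ gives
$$I(Z_*;m_*)\ge\tfrac12\Big(d+\log\det\Lambda_*-\mathbb E\,(Z_*-m_*)^\top\Lambda_*(Z_*-m_*)\Big).$$
By Fatou's lemma, the last expectation is at most $\lim\mathbb E\Omega_\tau$. Together with (16), this proves (15).

**Step 5: the gain.** Let $U(\mu,x)$ be the average of (1) when the bet and the outcome have joint law $\mu$. The following lemma is proved in Appendix A.

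**Lemma 7.** *There is a constant $C$ such that, for every $P$ as in Lemma 5(ii) and all $\mu$ and $x$,*
$$U(\mu,x)\ge U(\mu,x_P)-C\,\mathrm{KL}(\mu\,\|\,x_P\otimes P).$$

Fix any strategy of the crowd. Given $\mathcal R_t$, its choice $x_t$ is independent of $(a_t,\sigma_t)$. By Lemma 7,
$$\mathbb E[\Delta W]\ge\mathbb E\sum_{t<\tau}U(\bar\mu_t,x_t)\ge\mathbb E\sum_{t<\tau}u(q_t,p_t,\hat x_t)-C\mathcal D.$$
The right side does not depend on the crowd's strategy.

Since $|q_t-\hat x_t|=O(\varepsilon_t|\delta_t|)$, equations (2) and (3) give $u(q_t,p_t,\hat x_t)=\kappa\,\mathbb E_t[g_t(a_t)\cdot\delta_t]$ up to a negligible term. Now average Lemma 6 over $q_t$. The square bracket contributes $o(\varepsilon_t^2)$, by (7). Summing and using (15), we get
$$\begin{aligned}\Psi^-&\ge\kappa\big(\mathbb E\Phi_0+\Theta_0-\mathbb E\Phi_\tau-\mathbb E\Theta_\tau\big)-o(1)\\&=\kappa\big(\operatorname{tr}\operatorname{artanh}H_0-\mathbb E\Phi_\tau-\mathbb E\Theta_\tau\big)-o(1).\end{aligned}$$

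It remains to bound the two terminal terms. Since $H_\tau\to\eta L^{-1}$ in probability, $\lim_n\mathbb E\Theta_\tau$ tends to zero with $\eta$.

Let $j>0$ be the least eigenvalue of $J$. Then $\Lambda_*\succeq(j/\eta)\,\mathrm{Id}$, and $Q_\tau\preceq L$. The left side of (14) is nonnegative, and $\mathbb E\Omega_\tau=\mathbb E[\delta_\tau^\top\Lambda_*\delta_\tau]+o(1)$ by uniform integrability. Therefore
$$\limsup_n\mathbb E\Phi_\tau\le\frac{\eta\,\|L\|}{2j}\big(d+\log\det\Lambda_*\big).$$
The right side is of order $\eta\log(1/\eta)$ as $\eta\to0$.

By (8), $\liminf\Psi^-\ge\kappa\,\Gamma(J)$. Together with (10), this proves Theorems 1 and 2(b). ∎

## VII. Conclusions and outlook

In the weak-signal Gaussian limit, a bettor watched by a large crowd earns one entry fee for each nat of common information between her data and the future. The process enters only through the eigenvalues of $J$. In particular, the order in which the information arrives is irrelevant. For a coin, a finite pool multiplies the price by $\kappa_N$ above a critical size and removes it below that size.

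Several questions remain open.

- Our price is a minimax value against a symmetric crowd. We have not determined the equilibria in which each uninformed player maximizes his own gain.
- Theorem 3 needs a long public record. It does not cover the fixed uniform prior of [1].
- Theorem 2 leaves out the point $N=N^\star$.
- A private sale to a single rival creates two competing insiders. That game is no longer a two-sided zero-sum game, and we do not treat it.

## Appendix A: Proof of Lemma 7

Let $\bar p$ be the outcome marginal of $\mu$. By (1),
$$U(\mu,x)=\sum_a\Big[\mu(a,a)\sum_{j=0}^{N-2}(1-x(a))^j+\bar p(a)(1-x(a))^{N-1}\Big]-1.$$
Every term is convex in $x$. Since $N\ge3$ and $\bar p(a)\ge\mu(a,a)$, the square $(1-x(a))^2$ appears with coefficient at least $\mu(a,a)$.

Let $\zeta$ be the total variation distance between $\mu$ and $x_P\otimes P$. Choose a constant $c_1>0$ with $x_P(a)P(a)\ge2c_1$ for all $a$.

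Suppose first that $\zeta\le c_1$. Then $\mu(a,a)\ge c_1$, so
$$U(\mu,x)\ge U(\mu,x_P)+\nabla U(\mu,x_P)\cdot(x-x_P)+c_1|x-x_P|^2.$$
For every $N$ we have $A(y)\le1/y$ and $|A'(y)|\le1/y^2$. Hence the $a$-th component of the gradient is
$$\big[\mu(a,a)-x_P(a)\bar p(a)\big]A'(x_P(a))-\bar p(a)A(x_P(a))=-\lambda_P+O(\zeta).$$
The constant $-\lambda_P$ contributes nothing, because the entries of $x-x_P$ sum to zero. Completing the square gives $U(\mu,x)\ge U(\mu,x_P)-C\zeta^2$.

If $\zeta>c_1$, the same bound holds with a larger $C$, since $U\ge-1$ and $U(\mu,x_P)=O(1)$. Pinsker's inequality finishes the proof. ∎

## Appendix B: The weak-signal assumptions for dice and Markov chains

### 1. Dice

Let $Y$ be the vector of counts in $D$ minus $R\pi$. Let $\tilde Y_t$ be the vector of counts in $\sigma_{<t}$ minus $t\pi$. Bayes' rule gives
$$p_t=\pi+\frac{\tilde Y_t+Y}{n+R+t}.$$

Choose $\chi(a)\in\mathbb R^{K-1}$ with mean zero and identity covariance under $\pi$. Put $s^2=R(n+R)/n$ and $Z=s^{-1}\sum_aY(a)\chi(a)$. Then $Y(a)=s\,\pi(a)\chi(a)\cdot Z$. So (3) holds with $e_t=0$ and
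$$\pi_t=\pi+\frac{\tilde Y_t}{n+R+t},\qquad f_t(a)=\frac{s\,\pi(a)\chi(a)}{(n+R+t)\,\pi_t(a)}.$$

The vector $Y$ is the sum of $R(\theta-\pi)$ and a multinomial fluctuation. The two parts are asymptotically independent and Gaussian. Their covariances are asymptotic to $R^2/n$ and $R$ times $\operatorname{diag}\pi-\pi\pi^\top$. Hence $Z$ converges to a standard Gaussian.

Both parts have sub-Gaussian tails on the scale $\sqrt n$, by Chernoff bounds. The same holds for $\tilde Y_t$. In particular $|Z|^2$ is uniformly integrable. Moreover $|Y|$ and all the $|\tilde Y_t|$ are at most $n^{0.6}$, except with probability $o(1/M)$.

If $|Y|>n^{0.6}$, reset $Z=0$. If $|\tilde Y_t|>n^{0.6}$, reset $\pi_t=\pi$ and $f_t=0$. Then (W1), (W2) and (W4) hold with $b=Cn^{0.1}$ and $\varepsilon=Cn^{-1/2}$, and $\pi_t=\pi+o(1)$. In the absence of resets,
$$\sum_tF_t=\sum_{t<M}\frac{s^2}{(n+R+t)^2}\,\mathrm{Id}+o(1)=\frac{RM}{n(n+R+M)}\,\mathrm{Id}+o(1). \tag{17}$$
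Resets only decrease this sum, so (W3) holds. Each of the $K-1$ eigenvalues satisfies $J_i/(1+J_i)=\rho^2$. Theorems 1 and 2 now give the prices in Theorem 3(a).

### 2. Markov chains

Let $k_{ia}$ count the transitions $i\to a$ in $D$, and let $k_i=\sum_ak_{ia}$. Put
$$Y_{ia}=k_{ia}-k_iT_{ia},\qquad X_i=k_i-R\nu_i.$$
Tildes denote the same quantities for the $t$ transitions seen before round $t$, with $t$ in place of $R$.

Given $\theta$, $Y_{ia}$ is a martingale with bounded increments plus $k_i(\theta_{ia}-T_{ia})$. So $Y$ and $\tilde Y$ again have sub-Gaussian tails on the scale $\sqrt n$.

The numbers of entries to and exits from a state differ by at most one. Hence $X(\mathrm{Id}-T)=\sum_iY_{i\cdot}+O(1)$. The entries of $X$ sum to zero, so $|X|=O(1+|Y|)$. Likewise $|\tilde X|=O(1+|\tilde Y|)$.

By the martingale central limit theorem, applied given $\theta$, the rows $Y_{i\cdot}$ are asymptotically independent Gaussians. Their covariances are $s_i^2(\operatorname{diag}T_{i\cdot}-T_{i\cdot}T_{i\cdot}^\top)$, with $s_i^2=\nu_iR(n+R)/n$. Standardize each row as for the die, obtaining $Z_i\in\mathbb R^{K-1}$.

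Let $i$ be the current state and $\beta=(n+R)\nu_i+\tilde k_i$. When $|Y|$ and $|\tilde Y|$ are at most $n^{0.6}$,
$$p_t(a)=T_{ia}+\frac{\tilde Y_{ia}+Y_{ia}}{\beta+X_i}=\Big(T_{ia}+\frac{\tilde Y_{ia}}\beta\Big)+\frac{Y_{ia}}\beta-\frac{(\tilde Y_{ia}+Y_{ia})X_i}{\beta^2}+O(n^{-1.2}).$$

Take the first bracket as $\pi_t$. Let $Z$ list all the $Z_i$, together with the auxiliary coordinates $X_i/\sqrt n$ and $X_iZ_i/\sqrt n$. The two middle terms are then linear in $Z$, and each sums to zero over $a$. With the same resets as before, (W1) and (W2) hold with $b=Cn^{0.2}$.

The coefficients of the auxiliary coordinates are $O(n^{-0.9})$, so these coordinates lie in the kernel of $J$. The block of $\sum_tF_t$ that belongs to $Z_i$ is asymptotic to
$$s_i^2\sum_{l<M\nu_i}\big((n+R)\nu_i+l\big)^{-2}\,\mathrm{Id},$$
which has the same limit as (17). Thus (W3) and (W4) hold, with $K(K-1)$ equal nonzero eigenvalues. Theorem 1 gives Theorem 3(b). ∎

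## Appendix C: Common information of the finite strings

We complete Theorem 3(a) by showing that $\mathcal C(D;\sigma)\to(K-1)\operatorname{artanh}\rho$.

**Lower bound.** The standardized counts $(Z,\tilde Z)$ of $D$ and $\sigma$ converge to a Gaussian pair with $K-1$ canonical correlations equal to $\rho$.

Let $V$ make $D$ and $\sigma$ conditionally independent. The conditional law $\Pi$ of $(Z,\tilde Z)$ given $V$ is a random product measure, and
$$I(V;D,\sigma)\ge\mathbb E\,\mathrm{KL}(\Pi\|\mathbb E\Pi).$$
The means $\mathbb E\Pi$ converge, so the laws of $\Pi$ are tight. Any limit $\Pi_*$ is a random product measure whose mean is the Gaussian law. It is therefore an admissible auxiliary variable for the Gaussian pair. Lower semicontinuity [18] and the Gaussian formula give $\liminf\mathcal C(D;\sigma)\ge(K-1)\operatorname{artanh}\rho$.

**Upper bound.** By symmetry, assume $\lim R/M\ge1$. Throw the die $\ell$ more times, where $\ell/n$ has a positive finite limit. Let $V$ be the total counts of $\sigma$ and these extra throws. Given $V$, the string $\sigma$ is a sample without replacement, whatever $\theta$ is. So it is independent of $D$.

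Stirling's formula shows that the counts of $\ell$ throws under the Dirichlet prior $n\pi$ have entropy
$$\frac{K-1}2\log\frac{\ell(n+\ell)}n+h(\pi)+o(1),$$
with $h$ continuous. Counts farther than $n^{0.6}$ from their mean contribute $o(1)$, by the tail bounds of Appendix B.

Apply this formula to $V$, and to the extra throws given $(D,\sigma)$. In the second case the prior has weight $n+R+M$, and its mean is $\pi+o(1)$ except with probability $o(1/n)$. Subtracting the two entropies gives
$$\begin{aligned}I(V;D,\sigma)&=\frac{K-1}2\log\frac{(M+\ell)(n+M+\ell)(n+R+M)}{n\,\ell\,(n+R+M+\ell)}+o(1)\\&\to\frac{K-1}2\log\frac{1-\rho^2}{(1-\alpha)(1-\rho^2/\alpha)},\end{aligned}$$
where
$$\alpha=\lim\frac{M(n+M+\ell)}{(n+M)(M+\ell)}.$$
As $\lim\ell/n$ runs over $(0,\infty)$, $\alpha$ decreases from $1$ to $\lim M/(n+M)$, which is at most $\rho$. So $\alpha$ can be brought arbitrarily close to $\rho$. At $\alpha=\rho$ the limit above equals $(K-1)\operatorname{artanh}\rho$. ∎

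## Appendix D: Proof of Proposition 4

Fix the holder's strategy. We construct the crowd's reply round by round. Condition throughout on all outcomes and bets before round $t$, and let $\bar p$ be the conditional law of $\sigma_t$.

Given $V$, the outcome is independent of the bet and has law $\bar p\,(1+s)$. Here $s(a)$ is a function of $V$ with mean zero, and $\|s\|_\infty=o(1)$. Put
$$z(a)=\mathbb Ee^{s(a)}-1=\big(\tfrac12+o(1)\big)\,\mathbb Es(a)^2.$$

Let the crowd quote $P=\bar p/[\gamma(1-z)]$, where $\gamma$ normalizes. This is possible because, for $N\to\infty$, the proof of Lemma 5(ii) used only $P\ge c/2$. By (6), the holder's expected gain is
$$\lambda_P\gamma\Big\{\mathbb E\big[(1-z(a_t))s(a_t)\big]-\mathbb Ez(a_t)+\sum_ax_P(a)z(a)\Big\},\qquad\lambda_P\gamma=1+o(1).$$

Jensen's inequality gives $\mathbb Ee^{(1-z(a))s(a)}\le1+z(a)$ for each fixed $a$. By the Donsker–Varadhan inequality, the first term in the braces is then at most $I(V;a_t)+\mathbb Ez(a_t)$. The last term is $(1+o(1))I(V;\sigma_t)$. So the gain is at most $1+o(1)$ times
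$$I(V;a_t)+I(V;\sigma_t)=I(V;a_t,\sigma_t)+I(a_t;\sigma_t),$$
where the equality uses conditional independence.

Bounding relative entropy by $\chi^2$ and then applying Pinsker's inequality, we get
$$I(a_t;\sigma_t)\le\sum_a\bar p(a)\,\mathbb E\big(\mathbb E[s(a)\mid a_t]\big)^2\le2\|s\|_\infty^2\,I(V;a_t).$$
Hence the gain in round $t$ is at most $(1+o(1))I(V;a_t,\sigma_t)$.

Average over histories and sum over $t$. By the chain rule, the total is at most $1+o(1)$ times the information about $V$ in the whole history. That history is generated from $(D,\sigma)$ and independent randomness, so this information is at most $I(V;D,\sigma)$. ∎
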